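# Optimal Quantum Set Intersection for Sets of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a quantum algorithm that finds one of the $r\ge1$ common members of $d$ subsets of an $N$-element set, each available through its own oracle, and we prove a matching lower bound. When the sizes of the Venn regions are known and the order of the calls is fixed, the two bounds determine the trade-off among the oracles, including its leading constant. The additive error is $O(\log^2(3N/r))$ for fixed $d$ and fixed accuracy. For two sets of any sizes $k$ and $m$ with $r=o(N)$,

$$\left(\frac{\pi}{4}+o(1)\right)\sqrt{\frac{N+2\sqrt{km}}{r}}$$

calls are necessary and sufficient for success probability $1-o(1)$. For $r=o(N)$ and $d\le (N/r)^{1/26}$, the worst case over known region sizes is $(\pi/4+o(1))\sqrt{dN/r}$. We also find the optimal cost of search with two priced nested oracles, when the larger set has size $o(N)$ and $\omega(r\log^4(N/r))$. It shows that the hybrid algorithm of Kimmel, Lin and Lin is not exactly optimal.

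**Keywords:** set intersection, quantum search, query complexity, priced oracles, associative memory

## 1. Introduction

Grover's algorithm (Grover, 1996) finds one of $r\ll N$ marked elements among $N$ with about $(\pi/4)\sqrt{N/r}$ oracle calls. The constant $\pi/4$ cannot be improved (Zalka, 1999). Often, however, a solution has to pass several tests, and each test has its own oracle.

Salman and Baram (2012) studied this problem for two sets, the stored patterns $M$ of an associative memory and the patterns $K$ that agree with a cue. Their main result (Theorems 1 and 2 there) concerns the case $|K|,|M|\ll N$. It states that alternating the Grover iterations of the two sets yields a member of $K\cap M$, with probability close to 1, in $O(\sqrt{N/r})$ steps.

We remove the restriction on the sizes, allow any number of sets, and determine how many calls each oracle needs. The answer is governed by the ways of sharing the non-solutions among the oracles that reject them. We first fix the model and define this sharing.

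### 1.1 Oracles and Algorithms

Let $|X|=N$ and $S_1,\dots,S_d\subseteq X$. The set of solutions is $R=S_1\cap\dots\cap S_d$, and its size $r$ satisfies $1\le r<N$. The oracles are

$$O_i|x,b\rangle=|x,\,b\oplus[x\in S_i]\rangle .$$

One call also gives a phase flip on $S_i$, by using the target $|-\rangle$. It gives a controlled call as well, by substituting the target $|+\rangle$ when the control is off.

An algorithm applies oracle calls in a fixed order, separated by input-independent unitaries on an arbitrary workspace. It then measures an output register. Only oracle calls are counted. In particular, our algorithm never queries different oracles in superposition.

We write $\ell=\ln(3N/r)$. Constants in $O(\cdot)$ are absolute, and $O(\varepsilon)$ in a vector equation denotes a vector of norm $O(\varepsilon)$.

### 1.2 Amplitude Amplification

We use two results of Brassard et al. (2002). Suppose that a unitary routine produces a state whose component in a known subspace has norm $y$.

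- For odd $q$, one can change this norm to $\sin(q\arcsin y)$, keeping the direction of the component, with $q$ uses of the routine or its inverse.
- If $y>0$ is known, the norm can be made exactly 1 with $O(1/y)$ uses.

### 1.3 Splittings and Loads

The *type* of $x$ is the set $\tau(x)=\{i:x\notin S_i\}$ of oracles that reject it. Let $N_\tau$ be the number of elements of type $\tau$. We call the list $(N_\tau)$ the *profile*. For two sets, the profile is determined by $N$, the two sizes, and $r$.

A *splitting* $f$ consists of numbers $f_i(\tau)\ge0$ such that

$$f_i(\tau)=0\quad\text{for } i\notin\tau,\qquad \sum_i f_i(\tau)=1\quad\text{for }\tau\ne\emptyset .$$

We write $f_i(x)=f_i(\tau(x))$. The *load* of oracle $i$ is

$$L_i(f)=\Big(\frac1r\sum_{x\in X}f_i(x)^2\Big)^{1/2}.$$

Sections 2 and 3 show that, up to the error terms stated there, success probability $\sin^2\theta$ is attainable exactly when some splitting has $T_i\ge(\theta/2)L_i(f)$ for all $i$. Here $T_i$ is the number of calls to $O_i$. Section 4 evaluates this condition in several cases.

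## 2. Quantum Intersection

Our algorithm stores superpositions of non-solutions, each labelled by an oracle that rejects it. An operator that makes no calls uses these states to build up amplitude on the solutions. As a side effect, a solution slowly drifts into an unknown position of the store. A short Grover search over the positions with label $i$, using only $O_i$, recovers it.

**Parameters.** We are given $r$, a splitting $f$, upper bounds $t_i$ on its loads, an angle $\theta$, and an accuracy $\eta$. Loads never exceed $\sqrt{N/r}$, so we may cap the bounds and renumber the oracles to have $\sqrt{N/r}\ge t_1\ge\dots\ge t_d$. Put

$$\rho=\sqrt{r/N},\quad \nu=d^3\eta^{-4}\ell,\quad n=\lceil 9d^5\nu^2/\eta^2\rceil,\quad \gamma=\sqrt{\nu/n},\quad B=5dn/\eta,$$

$$u_i=t_i+B,\quad U=\Big(\sum_i u_i^2\Big)^{1/2},\quad \omega_i=u_i/U,\quad \lambda=\sqrt\nu/U,$$

$$Q=(1+\eta)^3\nu+1,\quad p=\lceil1/\eta\rceil,\quad \vartheta=2p\arcsin Q^{-1/2}.$$

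We trim $f$ as follows. For every type $\tau\neq\emptyset$, let $j=\min\tau$. For each $i\in\tau$ with $u_i<\eta u_j/d$, move the weight $f_i(\tau)$ to the index $j$. Call the resulting splitting $g$.

**Registers.** There are $n$ *cells* and a *pointer* with basis $|0\rangle,\dots,|n\rangle$. A cell holds an element $x\in X$, an index $i\in\{1,\dots,d\}$, and work qubits. If all work qubits are zero, we write its basis state as $|x,i\rangle$ and say that it has *label* $i$. All other basis states are *blank*.

For $h\in\mathbb R^d$ and nonempty $Y\subseteq X$, put

$$|x,h\rangle=\sum_i h_i|x,i\rangle,\qquad |Y,h\rangle=|Y|^{-1/2}\sum_{x\in Y}|x,h\rangle .$$

Every cell starts near a unit vector of the form

$$\phi=\gamma\sum_{i}\sum_x\frac{g_i(x)}{u_i\sqrt r}\,|x,i\rangle+(\text{blank states}).\tag{1}$$

**Operators.** Define a projector on one cell and an anti-Hermitian operator on the whole system by

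$$P=\sum_x|x,\omega\rangle\langle x,\omega|-|X,\omega\rangle\langle X,\omega|,\qquad G=\sum_{j=1}^n\big(|0\rangle\langle j|-|j\rangle\langle0|\big)\otimes P_j,$$

where $P_j$ is $P$ acting on cell $j$. Neither depends on the input. We also use *collection operators* $C_i$, which are constructed in the proof below.

**Schedule.** A pair $(a,h)\in\mathbb R\times\mathbb R^d$ starts at $(1,0)$. During the time $0\le s\le\theta/\lambda$ it follows

$$\dot a=-\langle\omega,h\rangle,\qquad \dot h=a\,\omega.\tag{2}$$

Whenever $h_i=a\tan\vartheta$ for some $i$, the pair *jumps*: $(a,h_i)$ is replaced by $(a/\cos\vartheta,0)$. If several indices qualify, we take the least one. The schedule does not depend on the input.

> **Algorithm 1: Set Intersection with Stored States**
>
> Given: oracles $O_1,\dots,O_d$, and $r,f,t_1,\dots,t_d,\theta,\eta$.
>
> 1. If $B\ge1/\rho$, run exact amplitude amplification for $R$, testing membership with all the oracles, and stop.
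> 2. Prepare an approximation of $|0\rangle\otimes\phi^{\otimes n}$.
> 3. Follow the schedule. For each jump-free interval of length $\Delta$, apply $e^{\Delta G}$. For each jump of index $i$, apply $C_i$.
> 4. Measure the pointer. If the result is $j\ge1$, measure and output the element in cell $j$.

**Theorem 1** *Let $0<\eta\le1/10$ and $0<\theta\le\pi/2$. For each $i$, Algorithm 1 calls $O_i$ at most*

$$\Big(\frac\theta2+O(\eta)\Big)t_i+O\big(d^{12}\eta^{-11}\ell^2\big)$$

*times. On every input with $|R|=r$ and $L_i(f)\le t_i$ for all $i$, it outputs a member of $R$ with probability at least $\sin^2\theta-O(\eta)$.*

**Proof** We have $B=O(d^{12}\eta^{-11}\ell^2)$. If $B\ge1/\rho$, Step 1 succeeds with $O(B)$ calls to each oracle. Assume therefore that $B<1/\rho$. Then

$$\rho\le\eta,\qquad u_i\le2/\rho,\qquad \rho/\lambda\le2\sqrt{d/\nu}\le2\eta^2.\tag{3}$$

*The trimmed splitting.* Pointwise, $g_j$ is at most $f_j$ plus the sum of those $f_i$ with $u_i<\eta u_j/d$. The triangle inequality gives

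$$L_j(g)\le(1+\eta)u_j.\tag{4}$$

Let $A_j=S_1\cap\dots\cap S_{j-1}$, with $A_1=X$. Let $j(i)$ be the least $j$ with $u_j\le du_i/\eta$. If $g_i(x)>0$, then $\min\tau(x)\ge j(i)$. Hence $g_i$ is supported on $A_{j(i)}$.

The indicator functions satisfy $1_{A_j}\le1_R+\sum_{i\ge j}f_i$, so

$$\sqrt{|A_j|}\le\sqrt r\Big(1+\sum_{i\ge j}t_i\Big)\le du_j\sqrt r.\tag{5}$$

*Preparing the cells.* Put $\zeta=\nu^{-1/2}$ and $\alpha_1=\zeta/(du_1\sqrt r)$. Let $\alpha_j$ be the largest number $3^e\alpha_1$, with $e\ge0$ an integer, that does not exceed $\zeta/(du_j\sqrt r)$. Then $\alpha_j>\zeta/(3du_j\sqrt r)$, and $q_j=\alpha_{j+1}/\alpha_j$ is an odd integer. By Equation 5, $\alpha_j\sqrt{|A_j|}\le\zeta$.

We construct routines $\mathcal A_j$ whose output, restricted to zero work qubits, is

$$(1-\delta_j)\,\alpha_j\sum_{x\in A_j}|x\rangle,\qquad 0\le\delta_j\le j\zeta^2 .$$

The routine $\mathcal A_1$ creates the uniform superposition and rotates one work qubit. To obtain $\mathcal A_{j+1}$, run $\mathcal A_j$ and write $[x\notin S_j]$ into a fresh work qubit. The component with zero work qubits now has norm $y=(1-\delta_j)\alpha_j\sqrt{|A_{j+1}|}$, and $q_jy\le\zeta$. Amplify it with $q=q_j$. Since

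$$q_jy(1-\zeta^2)\le\sin(q_j\arcsin y)\le q_jy,$$

the induction continues. The routine $\mathcal A_j$ does not call $O_l$ for $l\ge j$. For $l<j$ it calls $O_l$ exactly $q_l\cdots q_{j-1}=\alpha_j/\alpha_l\le3u_l/B$ times.

To prepare a cell, put its index in uniform superposition and run $\mathcal A_{j(i)}$ controlled on the index being $i$. Compute $\tau(x)$, rotate a fresh work qubit so that its amplitude on zero is

$$\frac{\gamma\sqrt d}{u_i\sqrt r\,\alpha_{j(i)}}\;g_i(x),$$

and uncompute $\tau(x)$. The rotation exists because this amplitude is at most $3\gamma d^{5/2}/(\zeta\eta)\le1$. One cell costs at most $3du_l/B+2\le5du_l/B$ calls to $O_l$. All $n$ cells therefore cost at most $\eta u_l$ calls.

The prepared state $\phi'$ has the form of Equation 1, except that the terms with label $i$ carry a factor $1-\delta_{j(i)}$. Define $\phi$ by deleting these factors and rescaling the blank part to restore unit norm. By Equation 4, the labelled part of $\phi$ has norm at most $2\gamma\sqrt d\le1/2$. It changes by at most $2\gamma d^{3/2}\zeta^2$, and the blank part changes by no more than that. Since $\langle\phi|\phi'\rangle$ is real and nonnegative,

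$$\|\phi^{\otimes n}-\phi'^{\otimes n}\|\le\sqrt n\,\|\phi-\phi'\|\le4d^{3/2}/\sqrt\nu\le4\eta^2.\tag{6}$$

*The action of $G$.* For a cell vector $v$, let $v[j]$ be the product vector with $v$ in cell $j$ and $\phi$ in every other cell. Define

$$V=|0\rangle\phi^{\otimes n},\qquad \mathcal F(v)=\frac1{\sqrt n}\sum_j|j\rangle\, v[j],\qquad \mathcal H(v)=\frac1{\sqrt n}\sum_j|0\rangle\, v[j].$$

Then $\|\mathcal F(v)\|=\|v\|$ and $\mathcal H(\phi)=\sqrt n\,V$. If $v\perp\phi$, then $\|\mathcal H(v)\|=\|v\|$.

Put $F=\mathcal F(|R,\omega\rangle)$ and $H_h=\mathcal H(|R,h\rangle)$. In $F$ the pointer indicates a solution, and in $H_h$ a solution is hidden among the cells. Every $g_i$ vanishes on $R$, so $|R,h\rangle\perp\phi$. Hence $V,F,H_{e_1},\dots,H_{e_d}$ are orthonormal, where $e_i$ denotes the $i$th unit vector.

Because $g$ is a splitting, the projection of $\phi$ on the span of the vectors $|x,\omega\rangle$ equals

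$$\frac{\gamma}{U\sqrt r}\sum_{x\notin R}|x,\omega\rangle=\frac\gamma U\big(\rho^{-1}|X,\omega\rangle-|R,\omega\rangle\big).$$

Together with the definition of $P$, this gives

$$P\phi=-\frac\gamma U P|R,\omega\rangle,\qquad \langle X,\omega|\phi\rangle=\frac\gamma U(\rho^{-1}-\rho),$$

$$P|R,h\rangle=\langle\omega,h\rangle\big(|R,\omega\rangle-\rho|X,\omega\rangle\big).$$

Since $\sqrt n\,\gamma/U=\lambda$, we obtain

$$GV=-\sqrt n\,\mathcal F(P\phi)=\lambda F+O(\lambda\rho).\tag{7}$$

Next, $GF=\mathcal H(P|R,\omega\rangle)=H_\omega-\rho\,\mathcal H(|X,\omega\rangle)$. Split $|X,\omega\rangle$ into its components parallel and orthogonal to $\phi$. This yields

$$GF=H_\omega-\lambda(1-\rho^2)V+O(\rho).\tag{8}$$

Finally, $GH_h=-\sum_j(|j\rangle\langle0|\otimes P_j)H_h$. The terms in which $P_j$ acts on $|R,h\rangle$ sum to $-\mathcal F(P|R,h\rangle)$. Each of the other $n(n-1)$ terms has $P\phi$ in cell $j$ and $|R,h\rangle$ in a different cell. These terms are mutually orthogonal, and each has norm at most $\|h\|\gamma/(U\sqrt n)$. Therefore

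$$GH_h=-\langle\omega,h\rangle F+O\big((\rho+\lambda)\|h\|\big).\tag{9}$$

*The collection operators.* We construct a unitary $C_i$ that makes $p+8$ calls, all to $O_i$, and satisfies

$$C_iV=V,\qquad C_iH_h=H_h\ \text{ if }h_i=0,\qquad \|C_i(\cos\vartheta\,F+\sin\vartheta\,H_{e_i})-F\|\le2\rho/d.\tag{10}$$

A unitary without calls changes the index of the indicated cell from $\omega$ to $e_i$ and does nothing when the pointer is 0. We conjugate by it, so it suffices to prove Equation 10 with $F_i=\mathcal F(|R,e_i\rangle)$ in place of $F$.

The rest of the construction is controlled by the cells and leaves their basis states unchanged. Fix such a basis state, and let $Y$ be the set of cells with label $i$. Call a cell *marked* if it belongs to $Y$ and its element belongs to $S_i$. One call tests whether the pointer indicates a marked cell. Put $b=Q^{-1/2}$, $c=\sqrt{1-b^2}$, and

$$\chi=\sqrt{1-|Y|/Q}\;|0\rangle+b\sum_{j\in Y}|j\rangle\qquad\text{if }|Y|\le Q .$$

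If $|Y|>Q$, put $\chi=|0\rangle$. When $|Y|\le Q$ and $j$ is the only marked cell, write $\chi=b|j\rangle+c\chi^\perp$.

Choose a complex number $z$ with $|z|=1$ and $|1-z|=1/c$, and set $w=c^2(1-z)/(c^2+b^2z)$. Since $|c^2+b^2z|^2=1-b^2c^2|1-z|^2=c^2$, we have $|w|=1$. Consider the following sequence of operations on the pointer:

1. Apply an input-independent unitary that maps $|0\rangle$ to $\chi$.
2. Multiply the marked positions by $z$, using two calls.
3. Apply $I+(w-1)|\chi\rangle\langle\chi|$.

Suppose that $|Y|\le Q$ and that $j$ is the only marked cell. Starting from $|0\rangle$, the final coefficient of $|j\rangle$ is $b\,[z+(w-1)(c^2+b^2z)]=0$. The result is thus $\chi^\perp$ times a phase that depends only on $Q$. We append the inverse of this phase to the sequence.

Let $W$ compute into a flag qubit whether the pointer indicates a marked cell, apply the sequence if it does not, and then add the same test to the flag again. This takes four calls. In the case just considered, $W|j\rangle=|j\rangle$ and $W|0\rangle=\chi^\perp$, with the flag returned to zero. If no cell is marked, $W|0\rangle$ is a multiple of $\chi$.

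Let $Z$ flip the sign of the marked positions, and define

$$C_i=W^{-1}\big[(2|\chi\rangle\langle\chi|-I)Z\big]^pW .$$

If no cell is marked, $C_i$ fixes the pointer state $|0\rangle$. In $\phi$, elements with label $i$ lie outside $S_i$. Hence no cell is marked in $V$, or in $H_h$ with $h_i=0$. This proves the first two claims of Equation 10.

If $j$ is the only marked cell and $|Y|\le Q$, each Grover iteration rotates $\chi^\perp$ toward $|j\rangle$ by $2\arcsin b$. So $C_i$ maps $\cos\vartheta|j\rangle+\sin\vartheta|0\rangle$ to $|j\rangle$. Now

$$\cos\vartheta\,F_i+\sin\vartheta\,H_{e_i}=\frac1{\sqrt n}\sum_j\big(\cos\vartheta|j\rangle+\sin\vartheta|0\rangle\big)\,|R,e_i\rangle[j],$$

and in the $j$th term cell $j$ is the only marked cell. By Equation 4, each other cell independently has label $i$ with probability at most $(1+\eta)^2\gamma^2$. By the Chernoff bound, the basis states with $|Y|>Q$ have total squared amplitude at most $e^{-\eta^2\nu/3}\le(\rho/d)^2$, both in this vector and in $F_i$. This proves the third claim.

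*Counting the calls.* The schedule preserves $a^2+\|h\|^2=1$ and $0\le h_i\le a\tan\vartheta$. Since $\vartheta\le1.1\pi\eta/d^{3/2}$, at all times

$$\|h\|=O(\eta),\qquad a\ge a_0:=(1+d\tan^2\vartheta)^{-1/2}=1-O(\eta^2).\tag{11}$$

Let $\kappa_i$ be the number of jumps of index $i$. Before each of them, $h_i$ grows from 0 to at least $a_0\vartheta$, at a rate of at most $\omega_i$. Thus $\kappa_ia_0\vartheta\le\omega_i\theta/\lambda=\theta u_i/\sqrt\nu$. Using $\vartheta\ge2p/\sqrt Q$, we find

$$(p+8)\kappa_i\le\frac{p+8}{2p}\cdot\frac{\sqrt{Q/\nu}}{a_0}\,\theta u_i=\Big(\frac\theta2+O(\eta)\Big)u_i .$$

Adding the $\eta u_i$ calls of Step 2 gives the asserted count. By Equation 3, we also have $\sum_i\kappa_i=O(\eta d/\rho)$.

*The success probability.* We compare the state of the algorithm with

$$\Psi(s)=\cos(\lambda s)\,V+\sin(\lambda s)\,(aF+H_h).$$

Between jumps, Equations 2 and 7–9 give

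$$\dot\Psi-G\Psi=\lambda(a-1)\sin(\lambda s)\,V+\lambda\cos(\lambda s)\big((a-1)F+H_h\big)+O\big(\lambda\rho+\rho+\lambda\|h\|\big).$$

By Equations 3 and 11, this vector has norm $O(\eta\lambda)$. Since $e^{\Delta G}$ is unitary, the jump-free intervals contribute a total error of $O(\eta\lambda)\cdot\theta/\lambda=O(\eta)$.

At a jump of index $i$,

$$aF+h_iH_{e_i}=\frac a{\cos\vartheta}\,(\cos\vartheta\,F+\sin\vartheta\,H_{e_i}).$$

By Equation 10, $C_i$ reproduces the jump of $\Psi$ with error at most $2\rho/d$. All the jumps together contribute $O(\eta)$, and the initial error is bounded by Equation 6.

The final state is therefore within $O(\eta)$ of $\Psi(\theta/\lambda)$. On that vector, Step 4 succeeds with probability $a^2\sin^2\theta=\sin^2\theta-O(\eta^2)$. ■

## 3. Optimality Analysis

The lower bound holds even if the algorithm knows the whole profile. It also covers stronger access to the oracles. Partition $\{1,\dots,d\}$ into *groups*, and let a call to a group $J$ be the operator

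$$|x,i,b\rangle\mapsto|x,i,b\oplus[x\in S_i]\rangle,\qquad i\in J .$$

Singleton groups give the model of Section 1.1. A single group allows each call to address all the oracles in superposition, and hence also to choose an oracle adaptively.

**Theorem 2** *Let $0<\eta\le1/10$ and $0<\theta\le\pi/2$. Fix a profile in which $D$ nonempty types occur. Suppose that an algorithm makes $T_J$ calls to each group $J$, in a fixed order, and succeeds with probability at least $\sin^2\theta$ on every input with this profile. Then there is a splitting $f$ such that, for every group $J$,*

$$T_J\ge\Big(\frac\theta2-4\eta\Big)\sum_{i\in J}L_i(f)-48\,dD^2\eta^{-6}.$$

**Proof** We may assume $\theta>8\eta$. Put $E=48dD^2\eta^{-6}$. Call a type $\tau\ne\emptyset$ *light* if

$$\sqrt{N_\tau/r}\le\eta(T_J+E)/D$$

for some group $J$ that meets $\tau$, and *heavy* otherwise. We assign each light type entirely to one index in such an intersection $J\cap\tau$. This adds at most $\eta(T_J+E)$ to the total load of $J$. It remains to split the heavy types, if there are any.

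For heavy $\tau$, put $n_\tau=\lfloor N_\tau/r\rfloor$. Then $\sqrt{n_\tau}\ge\eta(T_J+E)/(2D)$ for every $J$ that meets $\tau$. Consequently, for heavy $\tau,\tau'$ and every such $J$,

$$\sqrt{n_\tau}\ge\frac2\eta,\qquad \frac{N_\tau}r\le(1+\eta)^2n_\tau,\qquad \frac{T_J}{\sqrt{n_\tau n_{\tau'}}}\le\frac{\eta^4}{12d}.\tag{12}$$

*A random pair of inputs.* Choose $1+\sum_\tau n_\tau$ disjoint blocks of $r$ elements, where the sum is over heavy types. All elements of a block will have the same type. Call an assignment of types to blocks *valid* if one block has type $\emptyset$ and $n_\tau$ blocks have each heavy type $\tau$. Fix the types of the remaining elements so that valid assignments have the given profile.

Fix a heavy type $\sigma$ and any probability distribution $\mu$ on the heavy types. Draw the following objects.

1. A uniformly random assignment $w$ with $n_\sigma+1$ blocks of type $\sigma$ and $n_\tau$ blocks of every other heavy type $\tau$.
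2. An independent type $\tau\sim\mu$, and a uniformly random block $x$ of type $\tau$ in $w$.
3. If $\tau\ne\sigma$, a uniformly random block $y$ of type $\sigma$ in $w$.

Obtain $z$ from $w$ by giving $x$ the type $\emptyset$ and, if $\tau\ne\sigma$, giving $y$ the type $\tau$. Then $z$ is valid, and $x$ is its solution block.

Given $\tau$, the experiment is invariant under permutations of the blocks. Hence $z$ is uniform among the valid assignments and independent of $\tau$. For the same reason, given $\tau\neq\sigma$ and $z$, the block $y$ is uniform among the $n_\tau$ blocks of type $\tau$ in $z$.

*The progress of one call.* Let $\psi$ and $\psi'$ be the current states of the algorithm on $w$ and $z$. Put

$$c=\operatorname{Re}\langle\psi|\psi'\rangle,\qquad \Theta(c)=\arccos\big(c\sqrt{1-\eta^2}\big).$$

On $[-1,1]$ we have $|\Theta'(c)|\le\min\{(1-c^2)^{-1/2},\eta^{-1}\}$ and $|\Theta''(c)|\le\eta^{-3}$. Initially $\Theta=\arcsin\eta\le2\eta$, and only oracle calls change $c$.

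Consider a call to $J$. Let $\Pi_{x,i}$ project on queries with index $i$ and element in block $x$, and let $\Pi_x=\sum_{i\in J}\Pi_{x,i}$. Put

$$a_i=\|\Pi_{x,i}\psi\|,\qquad a=\|\Pi_x\psi\|,\qquad a'=\|\Pi_x\psi'\| .$$

Write $\|\Pi_{x,i}\psi'\|=a'\beta_i$, where $(\beta_i)_{i\in J}$ is a nonnegative unit vector that depends only on $z$. Define

$$s=\sum_{i\in J\cap\tau}a_i\beta_i\le a .$$

Let $e=\|\Pi_y\psi\|\,\|\Pi_y\psi'\|$ if $\tau\ne\sigma$ and $J$ meets $\sigma\cup\tau$. Otherwise let $e=0$.

The two oracles differ only on block $x$ at indices in $\tau$, and on block $y$ at indices in $\sigma\cup\tau$. Hence the change in $c$ satisfies $|\Delta c|\le2sa'+2e$. Moreover, $\|\psi'-c\psi\|^2=1-c^2$, so $a'\le\sqrt{1-c^2}+a$. Taylor's theorem now gives

$$\Delta\Theta\le2s+\frac{2(sa+e)}\eta+\frac{4(s^2+e^2)}{\eta^3}\le2s+\frac6{\eta^3}(sa+e).\tag{13}$$

Condition on $\tau$. The product $sa$ vanishes unless $J$ meets $\tau$, and its expectation is at most $\mathbb E[a^2\mid\tau]\le1/n_\tau$. The Cauchy–Schwarz inequality and the two conditional distributions of $y$ give $\mathbb E[e\mid\tau]\le1/\sqrt{n_\sigma n_\tau}$. There are at most $d$ groups. By Equation 12, the last term of Equation 13, summed over all calls, therefore has expectation at most

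$$\frac6{\eta^3}\cdot2d\cdot\frac{\eta^4}{12d}=\eta .$$

For the main term, define

$$b_i=\Big(\sum_{\tau\ni i}\frac{\mu_\tau^2}{n_\tau}\Big)^{1/2},\qquad W_{\tau,i}=\mathbb E_w\sum_{x\text{ of type }\tau\text{ in }w}\|\Pi_{x,i}\psi\|^2,$$

where $\tau$ ranges over heavy types. We have $\sum_{\tau,i}W_{\tau,i}\le1$ and $\mathbb E[a_i^2\mid\tau]\le W_{\tau,i}/n_\tau$. Since $\beta$ is independent of $\tau$, three applications of the Cauchy–Schwarz inequality give

$$\mathbb E s\le\sum_{i\in J}\sqrt{\mathbb E\beta_i^2}\,\sum_{\tau\ni i}\mu_\tau\sqrt{\frac{W_{\tau,i}}{n_\tau}}\le\sum_{i\in J}\sqrt{\mathbb E\beta_i^2}\;b_i\Big(\sum_\tau W_{\tau,i}\Big)^{1/2}\le\max_{i\in J}b_i .$$

*The final states.* Let $\Pi$ project the output register on block $x$. At the end, $\|\Pi\psi'\|\ge\sin\theta$. Splitting the inner product along $\Pi$ and $I-\Pi$ gives

$$c\le\cos\big(\arcsin\|\Pi\psi'\|-\arcsin\|\Pi\psi\|\big).$$

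Since $\Theta\ge\min\{\arccos c,\pi/2\}$, it follows that $\Theta\ge\theta-\arcsin\|\Pi\psi\|$. The subtracted term has expectation at most $(\pi/2)\max_\tau n_\tau^{-1/2}\le\eta$. Combining the estimates, we have for every $\mu$

$$\theta-4\eta\le2\sum_JT_J\max_{i\in J}b_i.\tag{14}$$

*Extracting the splitting.* Consider the nonnegative arrays $g_i(\tau)$, indexed by heavy types, that vanish for $i\notin\tau$ and satisfy

$$\sum_{i\in J}\Big(\sum_\tau n_\tau g_i(\tau)^2\Big)^{1/2}\le\frac{2T_J}{\theta-4\eta}\qquad\text{for every }J .$$

They form a compact convex set. The maximum of $\sum_\tau\mu_\tau\sum_ig_i(\tau)$ over this set is

$$\frac{2}{\theta-4\eta}\sum_JT_J\max_{i\in J}b_i,$$

which is at least 1 by Equation 14. By the minimax theorem, a single array has $\sum_ig_i(\tau)\ge1$ for all heavy $\tau$. Decrease its entries until equality holds, and add the assignment of the light types. By Equation 12, the resulting splitting $f$ satisfies

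$$\sum_{i\in J}L_i(f)\le\frac{2(1+\eta)T_J}{\theta-4\eta}+\eta(T_J+E)\le\frac{2(1+2\eta)}{\theta-4\eta}(T_J+E).$$

The theorem follows, since $(\theta-4\eta)/(2+4\eta)\ge\theta/2-4\eta$. ■

## 4. Complexity of Retrieval

Fix $\theta\in(0,\pi/2]$ and consider a sequence of known profiles. A call to $O_i$ has a price $c_i>0$, which may vary along the sequence. We say that the *optimal cost is* $Y$ if two conditions hold:

- Success probability $\sin^2\theta-o(1)$ is attainable at cost $(1+o(1))Y$.
- Every algorithm with such a success probability costs at least $(1-o(1))Y$.

Define

$$\Lambda=\min_f\sum_ic_iL_i(f).$$

**Theorem 3** *If $d$ is fixed and $\Lambda/(\ell^2\sum_ic_i)\to\infty$, the optimal cost is $\theta\Lambda/2$. For unit prices, this remains true when calls may address the oracles in superposition.*

**Proof** Apply Theorem 1 to a minimizing splitting. Apply Theorem 2 with singleton groups, or with a single group for the last claim, using an angle $\theta-o(1)$. Let $\eta\to0$ slowly enough that the priced additive terms are $o(\Lambda)$. ■

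### 4.1 Two Sets

Let $K$ and $M$ have sizes $k$ and $m$. In the associative memory of Salman and Baram (2012), with the cue and the memory both treated as black boxes, the following theorem gives the cost of retrieval at any memory size.

**Theorem 4** *If $r=o(N)$, the optimal total number of calls to the two oracles is*

$$\frac\theta2\sqrt{\frac{N+2\sqrt{km}}r},$$

*whether or not they may be addressed in superposition.*

**Proof** Let $N_0=N-k-m+r$ be the number of elements in neither set. A splitting is specified by the share $\xi\in[0,1]$ of these elements that is given to the oracle of $K$. Its loads satisfy

$$rL_K^2=m-r+\xi^2N_0,\qquad rL_M^2=k-r+(1-\xi)^2N_0.\tag{15}$$

By the triangle inequality in the plane,

$$r(L_K+L_M)^2\ge\big(\sqrt{k-r}+\sqrt{m-r}\big)^2+N_0=N-r+2\sqrt{(k-r)(m-r)}.$$

Equality holds at $\xi=\sqrt{m-r}/(\sqrt{k-r}+\sqrt{m-r})$, or at any $\xi$ if $k=m=r$. The right-hand side equals $N+2\sqrt{km}-O(\sqrt{rN})$. Since $\ell^2=o(\sqrt{N/r})$, Theorem 3 applies. ■

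The sizes $k$ and $m$ need not be known in advance. Testing $\lceil(N/r)^{1/4}\rceil$ random elements estimates the densities of all types within $\delta=(N/r)^{-1/10}$, with probability $1-o(1)$. Theorem 1 requires only upper bounds on the loads. Choosing $\xi$ and these bounds from upper estimates of the densities adds $O(\sqrt{\delta N/r})=o(\sqrt{N/r})$ calls.

### 4.2 Nested Sets with Priced Oracles

Suppose now that a cheap test $K$ filters the candidates for an expensive test $M$.

**Theorem 5** *Let $M\subseteq K$, so that $m=r$, and let $c_K\le c_M$. If $k=o(N)$ and $k/(r\ell^4)\to\infty$, the optimal cost is*

$$\frac\theta2\left(c_K\sqrt{N/r}+c_M\sqrt{k/r}\right).$$

**Proof** By Equation 15,

$$\sqrt r\,\Lambda=\min_\xi\left[c_K\,\xi\sqrt{N-k}+c_M\sqrt{k-r+(1-\xi)^2(N-k)}\right].$$

The choice $\xi=1$ gives at most $c_K\sqrt N+c_M\sqrt k$. By the Cauchy–Schwarz inequality, every choice gives at least

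$$c_K\sqrt{N-k}+\sqrt{(c_M^2-c_K^2)(k-r)}\ \ge\ c_K\sqrt{N-k}+(c_M-c_K)\sqrt{k-r}.$$

Since $r=o(k)$ and $k=o(N)$, the two bounds agree up to a factor $1+o(1)$. The assumption on $k/(r\ell^4)$ allows us to apply Theorem 3. ■

### 4.3 Many Sets

**Theorem 6** *Let $r=o(N)$ and $d\le(N/r)^{1/26}$. For every known profile, $(\theta/2+o(1))\sqrt{dN/r}$ calls in total suffice for success probability $\sin^2\theta-o(1)$. For some profiles this number is optimal, even when calls may address the oracles in superposition.*

**Proof** Give each non-solution entirely to the first oracle that rejects it. Then $\sum_iL_i^2\le N/r$, so $\sum_iL_i\le\sqrt{dN/r}$. The additive terms of Theorem 1 sum to $O(d^{13}\eta^{-11}\ell^2)$. This is $o(\sqrt{dN/r})$ if $\eta\to0$ slowly.

For the lower bound, divide the non-solutions as evenly as possible among the $d$ singleton types. Every splitting then has total load $(1-o(1))\sqrt{dN/r}$. Apply Theorem 2 with a single group and $D=d$. ■

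## 5. Comparison to Previous Works

**Two sets.** Tulsi (2012) analyzed the same alternating iteration as Salman and Baram (2012). He obtained the count $(\pi/4)\sqrt{N/r}$, which is optimal for sparse sets, by neglecting terms of order $\sqrt{k/N}$ and $\sqrt{m/N}$. For dense sets, the direct construction of an intersection oracle uses three calls per Grover iteration, giving the constant $3\pi/4$.

Theorem 4 determines the constant at all densities. For success probability $1-o(1)$, it ranges from $\pi/4$ to $\pi/(2\sqrt2)$. When $k=m$, Tulsi's formula for the rotation angle already contains the quantity $N+2k$, although he draws no algorithm or lower bound from it for dense sets.

**Many sets.** Dong, Li and Ma (2026) apply the Grover operators of the sets in random order and obtain $O(\sqrt{N/r})$ calls. Their guarantee assumes that the union of the sets has fewer than $\sqrt{rN}$ elements. Mao, Zhang and Li (2026) allow arbitrary sets and succeed with certainty, at a total of $\Theta(d\sqrt{N/r})$ calls. Theorem 6 saves a factor of order $\sqrt d$ over their count. In return, it uses knowledge of the profile and allows a vanishing error.

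The order $\sqrt{dN/r}$ was known when a single call may address all the oracles in superposition (Høyer, Mosca and de Wolf, 2003). Simulating such a call directly with separate oracles takes $d$ calls. Theorem 6 avoids this loss and supplies the sharp constant.

**Priced oracles.** Kimmel, Lin and Lin (2015) determined the cost in the nested case with $r=1$ up to a constant factor; see also the variable-time search of Ambainis (2010). They gave evidence that their hybrid algorithm is exactly optimal. They proved this, under an additional condition, for circuits that use only the oracles and Grover's diffusion on a single register.

Let $y=(c_M/c_K)\sqrt{k/N}$ be a fixed positive number. The leading term of their cost is

$$\frac\theta2\,c_K\sqrt N\;\frac{\varphi+y}{\sin\varphi},\qquad\text{where }\tan\varphi=\varphi+y,\quad 0<\varphi<\frac\pi2 .$$

In the range of Theorem 5, the last factor can be replaced by $1+y$, which is strictly smaller and is optimal. Thus the hybrid algorithm is not exactly optimal among general algorithms. Their restricted lower bound does not apply to Algorithm 1, which uses additional registers.

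The improvement persists with their uncontrolled phase oracles. A control can be simulated by substituting a fixed element outside $K$, and a random element lies outside $K$ with probability $1-o(1)$.

**Origins of the techniques.** Several ingredients of our proofs come from earlier work.

- Storing queried elements and searching among them goes back to the quantum walk of Ambainis (2007). Magniez and Nayak (2020) used such a walk in a model with two oracles.
- Reusing an input-dependent state follows the catalysts of Belovs and Yolcu (2023) and Belovs, Jeffery and Yolcu (2024).
- The projector $P$ is modelled on span programs for AND–OR formulas (Reichardt and Špalek, 2012).
- Keeping nested amplification at small amplitudes is an idea of Aaronson and Ambainis (2005). The phase adjustment in $W$ follows Høyer (2000) and Brassard et al. (2002).
- The lower bound builds on the hybrid and adversary arguments (Bennett et al., 1997; Ambainis, 2002) and on their sharp forms for a single oracle (Zalka, 1999; Dohotaru and Høyer, 2009).
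- The minimum that defines $\Lambda$ has the form of the overlapping group lasso norm of Jacob, Obozinski and Vert (2009).

## 6. Numerical Examples

Table 1 evaluates the leading terms for $\theta=\pi/2$. The direct method builds an intersection oracle with $2d-1$ calls and runs Grover's algorithm.

| Instance | Direct method | Optimal |
|---|---|---|
| $k=o(N)$, any $m$ | 2.356 | 0.785 |
| $k=N/2$, $m=N/8$ | 2.356 | 0.962 |
| $k=m=N/2$ | 2.356 | 1.111 |
| $d=100$, worst profile | 156.3 | 7.854 |

Table 1: Total number of calls divided by $\sqrt{N/r}$, as $N/r\to\infty$.

For nested sets with $y=0.6$, the last factor in the cost of the hybrid algorithm is about 1.90, whereas the optimal factor is 1.60.

These figures are limits computed from the formulas. The additive term of Theorem 1 is large, and we claim no advantage for small instances or in the number of elementary gates.

## 7. Conclusion

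We have determined the leading term of the query cost of quantum set intersection for a fixed number of sets with known profile, whenever $\Lambda$ dominates $\ell^2$ times the sum of the prices. Each oracle is charged $\theta/2$ times its load in a splitting of the non-solutions. For two sets with $r=o(N)$, this removes the sparsity assumption of Salman and Baram (2012) and gives the optimal count $(\pi/4+o(1))\sqrt{(N+2\sqrt{km})/r}$ for success probability $1-o(1)$.

We leave open whether the same leading terms can be attained with success probability exactly 1, and how far the additive terms can be reduced.
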